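\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_T}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{FedCluster Revisited: Tight Nonconvex Rates via the Rademacher Complexity of Cluster Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much cluster-cycling accelerates the FedCluster algorithm of Chen, Chen, Zhou and Kailkhura in smooth nonconvex optimization. Although $T$ rounds over $M$ clusters update the model $TM$ times, the best existing nonconvex rates under reshuffling contain the term $L\Delta/T$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. For the unchanged algorithm, we replace this term by $L\Delta/(TM)+\Lambda\Delta/T$. Here $\Lambda$ is a Rademacher complexity of the differences in curvature between clusters. It never exceeds $L$, it is $\mathcal{O}(L\sqrt{d/M})$ in dimension $d$, and under random clustering it admits a bound that is independent of $M$. We also prove a lower bound for all constant learning rates. For accuracies below the heterogeneity level, it matches every term of our round complexity up to a factor $\log(2M)$, and up to constants when heterogeneity is uniformly bounded and $\Lambda\le L/\log(2M)$.
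\end{abstract}

\section{Introduction}
In federated learning, many devices train a shared model without pooling their data. The standard method, federated averaging (FedAvg) \cite{mcmahan}, changes the global model once per learning round. Chen et al.\ \cite{fedcluster} proposed FedCluster, which splits the devices into $M$ clusters and lets them run FedAvg one after another. Each device communicates as often as before, while the global model changes $M$ times per round.

The main theorem of \cite{fedcluster} bounds the average squared gradient norm by $2C/\sqrt{TME}$ after $T$ rounds with $E$ local steps, for a problem-dependent constant $C\ge2\Delta$. It assumes a gradient bound $G$ and requires $ME\le C/(8LG^2)$. Under that requirement its right-hand side is at least $8G\sqrt{L\Delta/T}$, whatever $M$ and $E$ are. Sharper results are known for random reshuffling \cite{mishchenko,nguyen} and for sequential federated learning \cite{lilyu}, in which every cluster is a single device. With gradient variance $s^2$ and heterogeneity $H$, they give the rate
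\begin{align}\label{known}
\mathcal{O}\bigg(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta s^2}{TME}}+\Big(\frac{L\Delta\sqrt H}{T\sqrt M}\Big)^{2/3}\bigg).
\end{align}
Its noiseless version is listed in the recent survey \cite{survey} as the best nonconvex bound for random reshuffling, with tightness open.

The first term of \eqref{known} credits a whole round with the progress of one gradient step. It arises because the learning rate is limited to order $1/(LME)$, so that the model barely moves within a round. Such an analysis cannot tell whether the $M$ separate updates of FedCluster are useful. In this paper, we analyze learning rates that are up to $M$ times larger and identify the quantity that decides when they can be used.

\subsection{Our Contributions}
We introduce the \emph{curvature heterogeneity} $\Lambda$ of a clustering (see \eqref{Lambda}) and prove in Theorem~\ref{upper} that FedCluster converges at the rate
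\begin{align}\label{rate}
\mathcal{O}\bigg(\frac{L\Delta}{TM}+\frac{\Lambda\Delta}{T}+\sqrt{\frac{L\Delta V}{TME}}
+\min\bigg\{\sqrt{\frac{\ell L\Delta H}{TM}},\Big(\frac{L\Delta\sqrt H}{T\sqrt M}\Big)^{2/3}\bigg\}
+\Big(\frac{L\Delta\nu}{TM}\Big)^{2/3}\bigg).
\end{align}
Here $V$ is the gradient variance after averaging over a cluster, $\nu$ measures local drift, and $\ell$ is $1$ or $\log(2M)$. No gradient bound and no restriction on $T,M,E$ are needed. Since $\Lambda\le L$ always holds, no similarity assumption is needed either. For single-device clusters, \eqref{rate} is never worse than \eqref{known}, and it can be smaller by a factor of order $M$.

We then show in Theorem~\ref{lower} that each term is necessary, up to at most a logarithm. Finally, Proposition~\ref{size} bounds $\Lambda$. In particular, the term $L\Delta/T$ shrinks by a factor of order $\sqrt{M/d}$ for every problem of dimension $d\le M$.

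\subsection{Related Work}
Cyclic participation was studied under the Polyak--{\L}ojasiewicz condition in \cite{cho}, and with modified server updates in \cite{wangji}. Li and Lyu \cite{lilyu} proved \eqref{known}, together with lower bounds in the convex cases. Liu \cite{liu} recently showed that random reshuffling tolerates step sizes of order $1/L$ when all components are convex. With single-device clusters, exact gradients and $E=1$, \eqref{rate} is a nonconvex counterpart of that result, in which nonconvexity costs the extra term $\Lambda\Delta/T$. Koloskova et al.\ \cite{koloskova} allow step sizes $\gamma$ of order $1/L$ in the nonconvex case, but their error term for reshuffling is $\gamma LMH\min\{1,\gamma LM\}$, about $M$ times ours. We borrow their idea of cutting a round into windows of length about $1/(\gamma L)$.

Shamir \cite{shamir} used transductive Rademacher complexity to bound the bias of one pass without replacement on convex problems. Rademacher complexities of gradients and Hessians appear in \cite{foster}, and offset suprema in \cite{liang}. Hessian similarity, a stronger requirement than small $\Lambda$, is a common assumption for parallel methods \cite{scaffold,patel}. The main new step in our upper bound is Lemma~\ref{bias}, which splits the bias over dyadic time scales and sums the pieces by Hardy's inequality. Our lower bound adapts the signed quadratics of \cite{safran} and the piecewise quadratic of \cite{glasgow}. Its last step is a smooth construction based on the idea, used for nonsmooth problems in \cite{koren}, that an iterate can store which components have been sampled.

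\section{Federated Learning with Cluster-Cycling}
FedCluster partitions $n$ devices into clusters $\mathcal S_1,\ldots,\mathcal S_M$. A \emph{round} consists of $M$ \emph{cycles}, one for each cluster. In a cycle, the devices of the active cluster train the current model locally, and the server averages their results. As in the analysis of \cite{fedcluster}, all devices of the active cluster participate, and the clusters are reshuffled in each round.

\textbf{Comparison:} If clusters were sampled independently, the gradient of the next cluster would be unbiased. Under cycling, the next cluster is drawn from those not yet used, and the model depends on that set. With a large learning rate, the model can reach a point where the unused clusters are unrepresentative. This requires the average gradient of a random set of clusters to drift away from the global gradient as the model moves. The quantity $\Lambda$ measures how fast that can happen.

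\section{Convergence Analysis of FedCluster with Local SGD}
We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

\subsection{Problem Formulation and Algorithm}
Device $k$ holds a fraction $p_k$ of a finite dataset $\mathcal D$, and $f_k$ is the mean of the sample losses $f(\cdot;\xi)$ over its data $\mathcal D^{(k)}$. The problem is
\begin{align}
\min_{w\in\R^d}\ f(w)=\sum_{k=1}^np_kf_k(w).\tag{P}
\end{align}
Define the mass, loss and gradient deviation of cluster $K$ by
\[
q_K=\sum_{k\in\mathcal S_K}p_k,\qquad F_K=\sum_{k\in\mathcal S_K}\frac{p_k}{q_K}f_k,\qquad e_K=\nabla F_K-\nabla f .
\]
We take $q_K=1/M$, so that $\sum_Ke_K=0$. The proof in \cite{fedcluster} needs this too: it assigns cluster $K$ probability $q_K$ at each of the $M$ positions of a permutation, which forces $Mq_K=1$.

Round $j=0,\ldots,T-1$ draws an independent uniform permutation $\sigma_j$. In its cycle $i=0,\ldots,M-1$, the active cluster is $K=\sigma_j(i+1)$. Each device $k\in\mathcal S_K$ starts from $w_0^{(k)}=W_{jM+i}$, and the updates are
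\begin{align}\label{alg}
w_{t+1}^{(k)}=w_t^{(k)}-\eta\nabla f(w_t^{(k)};\xi_t^{(k)})\quad(0\le t<E),\qquad
W_{jM+i+1}=\sum_{k\in\mathcal S_K}\frac{p_k}{q_K}w_E^{(k)},
\end{align}
with independent uniform samples $\xi_t^{(k)}\in\mathcal D^{(k)}$. We set $\gamma=\eta E$.

\begin{assum}\label{assum}
The following conditions hold.
\begin{enumerate}
\item Each $f_k$ is $L$-smooth, and $f(W_0)-\inf f\le\Delta$.
\item $\E_{\xi\sim\mathcal D^{(k)}}\|\nabla f(w;\xi)-\nabla f_k(w)\|^2\le s_k^2$ for all $w$ and $k$.
\item $\frac1M\sum_K\|e_K(w)\|^2\le H$ for all $w$, where $H>0$.
\item Whenever cluster $K$ starts a cycle at $x$, we have $\sum_{k\in\mathcal S_K}\frac{p_k}{q_K}\|\nabla f_k(x)-\nabla F_K(x)\|^2\le\zeta^2$.
\end{enumerate}
\end{assum}

Item 3 says that $H$ bounds the quantity $H_{\text{cluster}}$ of \cite{fedcluster}. The gradient bound assumed there implies item 4 with $\zeta=G$. We call the heterogeneity \emph{uniform} if $\|e_K(w)\|^2\le H$ for all $K,w$. We put $\ell=1$ in that case and $\ell=\log(2M)$ otherwise. We also define
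\[
V=\sum_{K=1}^Mq_K^{-1}\sum_{k\in\mathcal S_K}p_k^2s_k^2,\qquad s^2=\sum_{k=1}^np_ks_k^2,\qquad
\nu=\begin{cases}\zeta+s/\sqrt E,&E\ge2,\\0,&E=1.\end{cases}
\]
Throughout, $\chi=(\chi_1,\chi_2,\ldots)$ is a vector of independent uniform signs. The curvature heterogeneity is
\begin{align}\label{Lambda}
\Lambda:=\sup_{x\in\R^d,\ r>0}\ \frac1r\,\E\sup_{\|y-x\|\le r}\Big\|\frac1M\sum_{K=1}^M\chi_K\big(e_K(y)-e_K(x)\big)\Big\| .
\end{align}
We measure stationarity at a uniformly chosen global model:
\[
\G:=\frac1{TM}\sum_{i=0}^{TM-1}\E\|\nabla f(W_i)\|^2 .
\]

\subsection{Convergence Result}
All proofs are in the appendices.

\begin{thm}\label{upper}
There is a universal constant $c>0$ with the following property. Let Assumption~\ref{assum} hold, let $T,M,E\ge1$, and let $\gamma\le c/(L+M\Lambda)$. Then
\begin{align}\label{main}
\G\lesssim\frac{\Delta}{\gamma TM}+\frac{\gamma LV}{E}+\gamma LH\min\{\ell,\gamma LM\}+\gamma^2L^2\nu^2 .
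\end{align}
Hence a suitable constant learning rate attains \eqref{rate}, and $\G\le\epsilon$ is reached in $\mathcal O(1+T_\epsilon(\Lambda))$ rounds, where
\begin{align}\label{rounds}
T_\epsilon(\Lambda):=\frac{\Lambda\Delta}{\epsilon}+\frac{L\Delta}{M\epsilon}
\bigg(1+\frac{V}{E\epsilon}+\min\Big\{\frac{\ell H}{\epsilon},\sqrt{\frac{MH}{\epsilon}}\Big\}+\frac{\nu}{\sqrt\epsilon}\bigg).
\end{align}
Moreover, for every $\gamma\le c/L$, regardless of $\Lambda$, \eqref{main} holds with the additional term $\min\{1,\gamma Ld\}H\log(2M)$.
\end{thm}

When $\Lambda\lesssim L/M$, all of \eqref{rounds} is bounded by a multiple of $\ell/M$, which is the speedup that FedCluster was designed for. By the last statement, $\Lambda$ in \eqref{rounds} can also be replaced by $LdH\log(2M)/(M\epsilon)$. In any fixed dimension, this speedup therefore holds up to a logarithm for every clustering. The gain over \eqref{known} occurs at accuracies $\epsilon\gg H/M$. For $\epsilon\le H/M$, the heterogeneity term dominates $L\Delta/\epsilon$, and the next theorem shows that it cannot be reduced.

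Fix $M\ge2$, $E\ge1$, an even cluster size $n/M$, and numbers $L,\Delta,H>0$ and $\zeta,s,\Lambda_0\ge0$. Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Assumption~\ref{assum} with $p_k=1/n$ and $s_k=s$, have uniform heterogeneity and $\Lambda\le\Lambda_0$, and have sample losses that are $L$-smooth and bounded below. On this class, $\ell=1$ and $V=Ms^2/n$.

\begin{thm}\label{lower}
There is a universal constant $c'>0$ with the following property. Let $0<\epsilon\le c'\min\{H,L\Delta\}$. If a constant learning rate $\eta>0$ and a number of rounds $T$ give $\G\le\epsilon$ on every problem in $\mathcal P$, then
\[
T\gtrsim T_\epsilon\big(\min\{\Lambda_0,\,L/\log(2M)\}\big).
\]
\end{thm}

Thus, for such $\epsilon$ and $\Lambda_0\le L/\log(2M)$, the worst-case round complexity of FedCluster on $\mathcal P$ is $\Theta(1+T_\epsilon(\Lambda_0))$. It remains to see how large $\Lambda$ is. Let $\delta$ be the usual mean-square Hessian similarity, that is, the least number with $\frac1M\sum_K\|e_K(x)-e_K(y)\|^2\le\delta^2\|x-y\|^2$ for all $x,y$.

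\begin{prop}\label{size}
The curvature heterogeneity satisfies the following bounds.
\begin{enumerate}
\item For every clustering, $\Lambda\le\delta\le L$ and $\Lambda\lesssim\delta\sqrt{d/M}$.
\item Let $p_k=1/n$ and $f_k\in C^2$, and split the devices once, uniformly at random, into $M$ clusters of equal size. Then
\[
\E\Lambda\le4\,\E\sup_w\Big\|\frac1n\sum_{k=1}^n\chi_k\nabla^2f_k(w)\Big\| .
\]
\item In the setting of item 2, let $f(w;\xi)=\varphi(\langle a_\xi,w\rangle-y_\xi)+g(w)$, where $\|a_\xi\|\le1$ and $g$ is a common regularizer. Suppose that $\varphi''$ is continuous, vanishes at $-\infty$ and has total variation $L'$. Then $\E\Lambda\lesssim L'\sqrt{d\log(2|\mathcal D|)/n}$.
\end{enumerate}
\end{prop}

Item 3 covers the logistic loss and the nonconvex sigmoid loss. When $L'\lesssim L$, it gives $\E\Lambda\lesssim L/M$ for up to $\sqrt{n/(d\log(2|\mathcal D|))}$ random clusters. This bears on a question raised in \cite{fedcluster} about the role of the clustering method.

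The theorem of \cite{fedcluster} averages over the round starts $W_{jM}$ only. Our proof gives \eqref{main} for that criterion too when $\gamma LM\le1/40$. To beat $L\Delta/T$, however, one has to use the models inside the rounds, as $\G$ does.

\begin{prop}\label{starts}
For all $T,M,E$ and $\eta\le1/L$, there is a problem with identical devices and exact gradients that satisfies item 1 of Assumption~\ref{assum} and has $\|\nabla f(W_{jM})\|^2\ge L\Delta/(48T)$ for all $j<T$.
\end{prop}

\section{Conclusion}
We showed that the benefit of cluster-cycling in nonconvex optimization is governed by the curvature heterogeneity $\Lambda$, and we determined the round complexity of FedCluster with a constant learning rate. A gap of at most $\log(2M)$ remains when the heterogeneity is bounded only in mean square or when $\Lambda>L/\log(2M)$. The lower bound is specific to this algorithm and to the averaged criterion $\G$, and its $\Lambda$-term uses high dimension. Learning-rate schedules and the exact dependence on a fixed dimension are not settled here.

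\appendices
\section{Supporting Lemmas}
For a random vector $X$, write $\|X\|_2=(\E\|X\|^2)^{1/2}$. The \emph{history} at a cycle consists of the clusters activated and the samples drawn before it. Given the history, the unused clusters of the current round come in uniformly random order.

\begin{lemma}\label{cycle}
Let $\gamma L\le1/2$. A cycle that starts at $x$ with active cluster $K$ ends at $x-\gamma(\nabla F_K(x)+r+z)$, where $z$ has mean zero given the history and
\[
\|z\|_2^2\le V/E,\qquad \|r\|_2\le2\gamma L\big(\|\nabla F_K(x)\|_2+\nu\big).
\]
\end{lemma}
\begin{proof}
Let $z$ and $r$ be the averages of
\[
\nabla f(w_t^{(k)};\xi_t^{(k)})-\nabla f_k(w_t^{(k)})\qquad\text{and}\qquad\nabla f_k(w_t^{(k)})-\nabla f_k(x),
\]
respectively, over $0\le t<E$ and $k\in\mathcal S_K$ with weights $p_k/(q_KE)$. The summands of $z$ are centered and orthogonal, and $K$ is marginally uniform. This gives the claims on $z$.

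If $E=1$, then $r=0$. Otherwise, draw an auxiliary device $k\in\mathcal S_K$ with probabilities $p_k/q_K$. Its marginal law is $(p_k)$. Put $u=\max_{t\le E}\|w_t^{(k)}-x\|_2$. By \eqref{alg}, smoothness and orthogonality of the sampling errors,
\[
u\le\gamma\|\nabla f_k(x)\|_2+\gamma Lu+\eta\sqrt E\,s\le\gamma\big(\|\nabla F_K(x)\|_2+\nu\big)+u/2 .
\]
Jensen's inequality gives $\|r\|_2\le Lu$, which completes the proof.
\end{proof}

A \emph{window} is a block of $p$ consecutive cycles of one round, at fixed positions. Let $x_0,\ldots,x_p$ be its global models, and let $R$ be the set of the $m\ge p$ clusters unused at its start. Define
\begin{gather*}
\beta=\frac1m\sum_{K\in R}e_K(x_0),\qquad a=\|\nabla f(x_0)\|_2,\qquad b=\|\beta\|_2,\qquad
\bar H=\E\frac1m\sum_{K\in R}\|e_K(x_0)\|^2,\\
\alpha=\gamma Lp,\qquad v=\sqrt{\bar H}+\sqrt{V/E},\qquad Q=a+b+v/\sqrt p+\gamma L\nu .
\end{gather*}
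Note that $b^2\le\bar H\le MH/m$, and that $\bar H\le H$ under uniform heterogeneity.

\begin{lemma}\label{window}
Let $\alpha\le1/40$ and $\mathcal E=\gamma L(\theta\bar H+V/E)+\gamma^2L^2\nu^2$, where $\theta=1$. If $p=m$, one may take $\theta=\alpha$ instead. Then
\begin{align}
\max_{t\le p}\|x_t-x_0\|_2&\le3\gamma pQ,\label{move}\\
\E[f(x_p)-f(x_0)]&\le\gamma p\big(-a^2/4+16b^2+\mathcal O(\mathcal E)\big),\label{descent}\\
\max_{t\le p}\E\|\nabla f(x_t)\|^2&\lesssim a^2+b^2+\mathcal E.\label{inside}
\end{align}
\end{lemma}
\begin{proof}
Let $K_i,r_i,z_i$ be as in Lemma~\ref{cycle} for cycle $i$ of the window. Then
\begin{gather*}
x_t-x_0=-\gamma\big[t(\nabla f(x_0)+\beta)+A_t+Z_t+B_t\big],\\
A_t=\sum_{i<t}\big(e_{K_i}(x_0)-\beta\big),\qquad Z_t=\sum_{i<t}z_i,\qquad
B_t=\sum_{i<t}\big(\nabla F_{K_i}(x_i)-\nabla F_{K_i}(x_0)+r_i\big).
\end{gather*}
Both $A_t$ and $Z_t$ are centered given the history at the start of the window. The variance bound for sampling without replacement gives $\|A_t\|_2^2\le t\bar H$, and orthogonality gives $\|Z_t\|_2^2\le tV/E$.

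Put $u=\max_{t\le p}\|x_t-x_0\|_2$. Since $\|\nabla F_{K_i}(x_i)\|_2\le a+v+Lu$, Lemma~\ref{cycle} yields
\begin{align}\label{B}
\|B_t\|_2\le p\big[2Lu+2\gamma L(a+v+\nu)\big].
\end{align}
Hence
\[
u\le\gamma p(a+b)+\gamma\sqrt p\,v+2\alpha u+2\alpha\gamma(a+v+\nu)\le2\alpha u+2\gamma pQ,
\]
which proves \eqref{move}. Then \eqref{inside} follows from $\|\nabla f(x_t)\|_2\le a+3\alpha Q$ and $\alpha^2v^2/p=\alpha\gamma Lv^2\le2\mathcal E$.

Next, put $\omega=\|\beta+B_p/p\|_2$. By \eqref{move} and \eqref{B},
\[
\omega\le b+8\alpha Q+2\gamma L\nu\le8\alpha a+2b+8\alpha v/\sqrt p+3\gamma L\nu ,
\]
so $\omega^2\le256\alpha^2a^2+16b^2+\mathcal O(\mathcal E)$. Put $v_0=\|A_p+Z_p\|_2/\sqrt p$. Then $\gamma Lv_0^2\le2\mathcal E$ for either choice of $\theta$, because $A_p=0$ when $p=m$. By smoothness and centering,
\begin{align*}
\E[f(x_p)-f(x_0)]&\le\gamma p\Big[-a^2+a\omega+\frac\alpha2\big(a+\omega+v_0/\sqrt p\big)^2\Big]\\
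&\le\gamma p\Big[-\Big(\frac12-\frac{3\alpha}2\Big)a^2+\omega^2+\frac32\gamma Lv_0^2\Big].
\end{align*}
Since $3\alpha/2+256\alpha^2\le1/4$, this proves \eqref{descent}.
\end{proof}

The remaining lemmas control the bias $b$. The first is a standard kind of symmetrization inequality.

\begin{lemma}\label{sym}
Let $S$ be a uniformly random $m$-subset of a nonempty set $A\subseteq\{1,\ldots,M\}$. For every convex $\Psi:\R^M\to\R$, we have $\E\Psi\big(\one_S-\frac m{|A|}\one_A\big)\le\E\Psi(2\chi)$.
\end{lemma}
\begin{proof}
Let $S'$ be an independent copy of $S$. By Jensen's inequality, the left side is at most $\E\Psi(\one_S-\one_{S'})$. Given the symmetric difference of $S$ and $S'$, the set $S\setminus S'$ is a uniformly random half of it. We can generate this half by splitting the symmetric difference into random pairs $(i_l,i_l')$ and choosing one element of each pair by a fair coin. Thus $\one_S-\one_{S'}$ has the law of $X+X'$, where $X=\sum_l\chi_l\one_{\{i_l\}}$ and $X'=-\sum_l\chi_l\one_{\{i_l'\}}$.

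By convexity, $\Psi(X+X')\le\frac12\Psi(2X)+\frac12\Psi(2X')$. Given the pairs, each of $X,X'$ is a vector of independent signs with some coordinates set to zero. Filling in those coordinates with independent signs cannot decrease the expectation, again by Jensen's inequality.
\end{proof}

Let $Y_x(r)=\sup_{\|y-x\|\le r}\|\sum_K\chi_Ke_K(y)\|$. We call a pair $(h,D)$ \emph{admissible} if $h\ge\sqrt{MH}$, $D>0$, and $\E Y_x(r)\le h+Dr$ for all $x$ and $r>0$. By \eqref{Lambda} and item 3 of Assumption~\ref{assum}, the pair $(\sqrt{MH},\,L+M\Lambda)$ is admissible.

\begin{lemma}\label{offset}
Let $(h,D)$ be admissible, let $x\in\R^d$, and let $S,A$ be as in Lemma~\ref{sym}. Then
\[
\E\sup_{y\in\R^d}\bigg(\Big\|\sum_{K\in S}e_K(y)-\frac m{|A|}\sum_{K\in A}e_K(y)\Big\|-4D\|y-x\|\bigg)_+^2\le(16h)^2 .
\]
\end{lemma}
\begin{proof}
The supremum is a convex function of $\one_S-\frac m{|A|}\one_A$. By Lemma~\ref{sym}, it suffices to prove $\|U\|_2\le8h$ for
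\[
U=\sup_y\Big(\Big\|\sum_K\chi_Ke_K(y)\Big\|-2D\|y-x\|\Big)_+ .
\]
For $l\ge1$, let $X_l=Y_x(lh/D)-\E Y_x(lh/D)$. If $(l-1)h\le D\|y-x\|\le lh$, then the expression in parentheses is at most $X_l+(l+1)h-2(l-1)h$. Hence $U\le3h+\sup_l(X_l-lh)_+$.

A convex $h$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8h^2)}$ \cite[Theorem 6.10]{blm}. This applies to $Y_x(r)$, because $\sum_K\|e_K(y)\|^2\le h^2$ for all $y$. Therefore
\[
\E\sup_l(X_l-lh)_+^2\le\sum_{l\ge1}\int_0^\infty2te^{-(lh+t)^2/(8h^2)}dt\le8h^2\sum_{l\ge1}e^{-l^2/8}\le8\sqrt{2\pi}\,h^2\le25h^2 .\qedhere
\]
\end{proof}

Now fix an integer $1\le\tau\le M$ and put $J=\lfloor M/\tau\rfloor$. Cut a round into $J$ windows and number them \emph{backwards}, so that window $J$ comes first and window $1$ last. Window $J$ has length $M-(J-1)\tau\in[\tau,2\tau)$, and the others have length $\tau$. Let $y_i$ be the model at the start of window $i$, and let $y_0$ be the model at the end of the round. Let $R_i,a_i,b_i,\bar H_i,Q_i$ be the quantities defined above for window $i$, and put $u_i=\|y_{i-1}-y_i\|_2$. Then $|R_i|=i\tau$ for $i<J$, while $|R_J|=M$ and $b_J=0$.

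\begin{lemma}\label{bias}
For every admissible pair $(h,D)$,
\[
\tau\Big(\sum_{i=1}^Jb_i^2\Big)^{1/2}\le32D\Big(\sum_{i=1}^Ju_i^2\Big)^{1/2}+42h .
\]
\end{lemma}
\begin{proof}
Let $\mu_i=|R_i|^{-1}\sum_{K\in R_i}e_K$, so that $b_i=\|\mu_i(y_i)\|_2$ and $\mu_J\equiv0$. Fix $i<J$, and let $I_i$ be the set of those numbers $i,2i,4i,\ldots$ that are smaller than $J$. Writing $k'=\min\{2k,J\}$, we have the telescoping identity
\[
\mu_i=\sum_{k\in I_i}(\mu_k-\mu_{k'}).
\]
Condition on the history at the start of window $k'$. This fixes $y_{k'}$ and $R_{k'}$, and $R_k$ is then a uniformly random $k\tau$-subset of $R_{k'}$. Apply Lemma~\ref{offset} with $x=y_{k'}$, $A=R_{k'}$ and $S=R_k$. As that lemma is uniform in $y$, we may evaluate at the random point $y_i$. Removing the conditioning gives
\[
k\tau\,\|(\mu_k-\mu_{k'})(y_i)\|_2\le4D\|y_i-y_{k'}\|_2+16h\le4D\sum_{i<l\le k'}u_l+16h .
\]
Divide by $k$ and sum over $k\in I_i$. The sum of $1/k$ over $I_i$ is at most $2/i$. A given $u_l$ appears only for $k\ge l/2$, and the sum of $1/k$ over those $k\in I_i$ is at most $4/l$. Hence
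\[
\tau b_i\le16D\sum_{l=i}^J\frac{u_l}l+\frac{32h}i .
\]
The adjoint form of Hardy's inequality \cite{hlp} states that $\sum_i(\sum_{l\ge i}u_l/l)^2\le4\sum_lu_l^2$. Together with Minkowski's inequality and $32(\sum_ii^{-2})^{1/2}\le42$, this proves the lemma.
\end{proof}

We also use Dudley's entropy bound \cite[Chapter 13]{blm}. If $\mathcal A\subset\R^M$ contains $0$, lies in the ball of radius $\rho$ around $0$, and can be covered by $\mathcal N(t)$ Euclidean balls of radius $t\rho$, then
\begin{align}\label{dudley}
\E\sup_{a\in\mathcal A}\langle\chi,a\rangle\lesssim\rho\int_0^1\sqrt{\log\mathcal N(t)}\,dt .
\end{align}

\begin{lemma}\label{dim}
There is an admissible pair $(h,L)$ with $h^2\lesssim MHd\log(2M)$.
\end{lemma}
\begin{proof}
If $Lr\ge M\sqrt H$, then $Y_x(r)\le M\sqrt H\le Lr$. Otherwise, consider the vectors $(\langle v,e_K(y)\rangle)_K$ with $\|v\|\le1$ and $\|y-x\|\le r$. They have norm at most $\rho=\sqrt{MH}$. Since a variance is at most a second moment, $\sum_K\|e_K(y)-e_K(y')\|^2\le ML^2\|y-y'\|^2$. Two of the vectors are therefore within distance $\sqrt M(L\|y-y'\|+\sqrt H\|v-v'\|)$. Thus $\mathcal N(t)\le(1+4M/t)^{2d}$, and \eqref{dudley} gives $\E Y_x(r)\lesssim\sqrt{MHd\log(2M)}$.
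\end{proof}

\section{Proof of Theorem~\ref{upper}}
We take $c\le1/80$ and distinguish two cases.

\textbf{Case 1: $\gamma LM\le1/40$.} Treat each round as one window, with $p=m=M$, $b=0$, $\bar H\le H$ and $\theta=\gamma LM$. Telescoping \eqref{descent} gives
\[
\frac1T\sum_{j<T}\E\|\nabla f(W_{jM})\|^2\lesssim\frac\Delta{\gamma TM}+\frac{\gamma LV}E+\gamma^2L^2MH+\gamma^2L^2\nu^2 .
\]
By \eqref{inside}, the same bound holds for $\G$. This is \eqref{main}, and it uses no condition on $\Lambda$.

\textbf{Case 2: $\gamma LM>1/40$.} Use the windows of Lemma~\ref{bias} with $\tau=\lfloor1/(80\gamma L)\rfloor$. Every window has $\alpha\le1/40$, and
\[
1/\tau\le160\gamma L,\qquad J\tau\le M\le2J\tau,\qquad J\le\min\{M,160\gamma LM\}.
\]
Let $\mathcal E_i=\gamma L(\bar H_i+V/E)+\gamma^2L^2\nu^2$. Since $\bar H_i\le2JH/i$, the mean of the $\bar H_i$ is at most $2H(1+\log J)$. Under uniform heterogeneity it is at most $H$. In both cases,
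\begin{align}\label{Ebar}
\frac1J\sum_i\mathcal E_i\lesssim\bar{\mathcal E}:=\frac{\gamma LV}E+\gamma LH\min\{\ell,\gamma LM\}+\gamma^2L^2\nu^2 .
\end{align}

Let $(h,D)$ be admissible with $\gamma D\le c$. By \eqref{move}, $u_i\le6\gamma\tau Q_i$. Also $Q_i^2\lesssim a_i^2+b_i^2+\mathcal E_i$, because $1/\tau\le160\gamma L$. Lemma~\ref{bias} therefore gives a universal $C_0$ with
\[
\sum_ib_i^2\le C_0(\gamma D)^2\sum_i(a_i^2+b_i^2+\mathcal E_i)+C_0h^2/\tau^2 .
\]
Fix $c$ so that $C_0c^2\le1/129$. Rearranging and using $1/\tau^2\le320J\gamma L/M$, we obtain
\begin{align}\label{absorb}
\sum_ib_i^2\le\frac1{128}\sum_i(a_i^2+\mathcal E_i)+J\Gamma,
\end{align}
with $\Gamma\lesssim\gamma Lh^2/M$.

Now sum \eqref{descent} over the windows of round $j$. All lengths lie in $[\tau,2\tau)$, and the only window that can be longer than $\tau$ has $b_J=0$. By \eqref{Ebar} and \eqref{absorb},
\[
\E[f(W_{(j+1)M})-f(W_{jM})]\le-\frac{\gamma\tau}8\sum_ia_i^2+\gamma M\cdot\mathcal O(\bar{\mathcal E}+\Gamma).
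\]
On the other hand, \eqref{inside}, \eqref{Ebar} and \eqref{absorb} give
\[
\sum_{t<M}\E\|\nabla f(W_{jM+t})\|^2\lesssim\tau\sum_ia_i^2+M(\bar{\mathcal E}+\Gamma).
\]
Summing both inequalities over $j$ and using $f(W_0)-\inf f\le\Delta$ yields
\begin{align}\label{final}
\G\lesssim\frac\Delta{\gamma TM}+\bar{\mathcal E}+\Gamma .
\end{align}

If $\gamma\le c/(L+M\Lambda)$, take $(h,D)=(\sqrt{MH},L+M\Lambda)$. Then $\Gamma\lesssim\gamma LH\lesssim\bar{\mathcal E}$, which proves \eqref{main}. If only $\gamma\le c/L$, Lemma~\ref{dim} gives $\Gamma\lesssim\gamma LHd\log(2M)$. Since $b_i^2\le\bar H_i$, inequality \eqref{absorb} also holds with $\Gamma=2H(1+\log J)$. Taking the smaller of these two values in \eqref{final} proves the last statement of the theorem.

\textbf{Choice of the learning rate.} The rate \eqref{rate} follows from \eqref{main} with
\[
\frac1\gamma=\frac{L+M\Lambda}c+\sqrt{\frac{NLV}{E\Delta}}
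+\min\bigg\{\sqrt{\frac{N\ell LH}\Delta},\Big(\frac{NL^2MH}\Delta\Big)^{1/3}\bigg\}+\Big(\frac{NL^2\nu^2}\Delta\Big)^{1/3},\qquad N=TM .
\]
For the round complexity, let $1/\gamma$ be a large constant multiple of $M\epsilon T_\epsilon(\Lambda)/\Delta$. The last three terms of \eqref{main} then contribute at most $\epsilon/2$. So does the first, once $T$ exceeds a constant multiple of $T_\epsilon(\Lambda)$. \hfill$\square$

\section{Proof of Theorem~\ref{lower}}
Put $N=TM\ge2$. Step 1 bounds $\gamma N$ from below, and Steps 2--4 bound $\gamma$ from above. Together they give all terms except the one in $\Lambda_0$, which is Step 5. The problems in Steps 1--4 are one-dimensional and have constant $e_K$, hence $\Lambda=0$. After Step 1 we always take $W_0=0$.

\textbf{Step 1: total step length.} Let every sample loss be $\mu x^2/2$ with $\mu=\min\{L,1/(2\gamma N)\}$, and let $W_0=\sqrt{2\Delta/\mu}$. Since $(1-\eta\mu)^{EN}\ge1/2$, we have $\epsilon\ge\G\ge\mu\Delta/2$. For $c'\le1/8$ this forces $\mu<L$, and so
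\begin{align}\label{length}
\gamma N\ge\frac\Delta{4\epsilon},\qquad \gamma LN\ge2 .
\end{align}

\textbf{Step 2: heterogeneity between clusters.} Let $\mu=\min\{L,1/(2\gamma)\}$, and give every sample of cluster $K$ the loss $\mu x^2/2+a_Kx$. The numbers $a_K=\pm\sqrt H$ sum to zero, with one of them replaced by $0$ if $M$ is odd. Put $\rho=(1-\eta\mu)^E$, so that $\gamma\mu/2\le1-\rho\le\gamma\mu$. Then
\[
f'(W_{jM+t})=\rho^tf'(W_{jM})-(1-\rho)\sum_{i=1}^Mc_ia_{\sigma_j(i)},
\]
where $c_i=\rho^{t-i}$ for $i\le t$ and $c_i=0$ otherwise. Let $\bar c$ be the mean of the $c_i$. The sum is centered and independent of $W_{jM}$, and its variance is
\[
\frac1{M-1}\sum_Ka_K^2\sum_i(c_i-\bar c)^2\ge H\sum_i(c_i-\bar c)^2 .
\]
With $k=\min\{t,M-t,\lfloor1/(2\gamma\mu)\rfloor\}$, at least $k$ weights $c_i$ are at least $1/2$, and at least $k$ are zero. Hence $\sum_i(c_i-\bar c)^2\ge k/8$. At least $M/3$ integers $t$ lie in $[M/4,3M/4]$, and for them $k\ge\frac14\min\{M,1/(\gamma\mu)\}$. It follows that $\epsilon\gtrsim H\min\{\gamma\mu,\gamma^2\mu^2M\}$. For small $c'$ this forces $\gamma\mu\le1/16$. Therefore $\mu=L$ and
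\begin{align}\label{small}
\gamma L\le\frac1{16},\qquad\frac1{\gamma L}\gtrsim\min\Big\{\frac H\epsilon,\sqrt{\frac{MH}\epsilon}\Big\}.
\end{align}

\textbf{Step 3: sampling noise.} Give every device the two sample losses $Lx^2/2\pm sx$. Then $\E W_i^2=\eta^2V\sum_{0\le l<iE}(1-\eta L)^{2l}$. For $i\ge N/2$, \eqref{length} shows that the sum includes all $l\le1/(2\eta L)$. Each of these terms is at least $1/4$, so $\E f'(W_i)^2\ge\eta LV/8$. Hence $1/(\gamma L)\gtrsim V/(E\epsilon)$.

\textbf{Step 4: local drift.} Let $E\ge2$, and define $\phi$ by $\phi(0)=0$ and $\phi'(x)=Lx/2+L|x|/4$. Device $k$ has the sample losses $\phi(x)+(\zeta_k+\xi)x$ with $\xi=\pm s$. In every cluster, half of the devices have $\zeta_k=\zeta$ and half have $\zeta_k=-\zeta$. Thus $f=F_K=\phi$.

Condition on a cycle starting at $x$, and follow a uniformly chosen active device $k$. Its iterates are
\[
w_t=x-\eta\sum_{l<t}\phi'(w_l)-\eta\Xi_t,\qquad\Xi_t=t\zeta_k+\sum_{l<t}\xi_l .
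\]
The variable $\Xi_t$ is centered, and $\E|\Xi_t|\gtrsim t\zeta+s\sqrt t$ by the inequalities of Jensen and Khintchine. Hence $\omega:=\frac\eta E\sum_{t<E}\E|\Xi_t|\gtrsim\gamma\nu$.

Put $A=\frac1E\sum_{t<E}\E|w_t|$. Then $\E|w_t+\eta\Xi_t|\le|x|+\gamma LA$, which implies $A\le2(\omega+|x|)$. Since $\phi'$ is $L$-Lipschitz and $\E\phi'(-\eta\Xi_t)=\frac{L\eta}4\E|\Xi_t|$, we get
\[
\frac1E\sum_{t<E}\E\phi'(w_t)\ge L\big(\omega/4-|x|-\gamma LA\big)\ge L\big(\omega/8-2|x|\big).
\]
Removing the conditioning gives $\E[W_i-W_{i+1}]\ge\gamma L(\omega/8-2\E|W_i|)$.

Let $\bar w=\frac1N\sum_{i<N}\E|W_i|$. As $|\phi'(x)|\ge L|x|/4$, we have $\bar w\le4\sqrt\epsilon/L$. Some index $I\in[N/2,N-1]$ has $\E|W_I|\le3\bar w$. Summing over $i<I$ gives $3\bar w\ge\gamma LN(\omega/16-2\bar w)$. By \eqref{length}, $\omega\lesssim\bar w$, and so $1/(\gamma L)\gtrsim\nu/\sqrt\epsilon$.

\textbf{Step 5: curvature heterogeneity.} Let $\Lambda_0>0$ and $\kappa=c_1\min\{\Lambda_0,L/\log(2M)\}$, where $c_1\le1/16$ is a small universal constant. We must show $T\gtrsim\kappa\Delta/\epsilon$. If $\gamma M\kappa\le16$, this follows from \eqref{length}. So assume $\gamma M\kappa>16$. Then $M>256$ by \eqref{small}.

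We build a problem in which the model records the set $S$ of the first $m=\lfloor M/4\rfloor$ clusters of each round. It then moves to a region where only the clusters in $S$ have an extra gradient, and it leaves before they are active again.

\emph{Construction.} The variable is $w=(u,x,z^0,\ldots,z^{T-1})$, with $u\in\R$ and $x\in\R^M$. Each $z^j$ has one coordinate $z^j_S$ for every $m$-subset $S$ of the clusters, with unit vector $v_S$. Let $a=1/(\gamma M)<\kappa/16$. Define $R$ on $\R$ and $\Phi$ on $[0,\infty)$ by $R(0)=\Phi(0)=0$ and
\[
R'(t)=-\big(a-\kappa(t-2T)_+\big)_+,\qquad\Phi'(t)=-\min\big\{Lt/2,\ \kappa,\ L(1-t)_+/2\big\}.
\]
Then $R\ge-\kappa T$ and $\Phi\ge-\kappa$. The map $z\mapsto\Phi(\|z\|)$ is $L/2$-smooth, because $\Phi'$ is $L/2$-Lipschitz and $|\Phi'(t)|\le Lt/2$.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Let the subscript $-K$ delete coordinate $K$, and put $\bar u_j=2j+3/2$. With sums over $0\le j<T$ and $m$-subsets $S$, define
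\begin{align*}
P_K(w)&=-\frac\kappa M\sum_j\sum_{S\not\ni K}z_S^j\,\psi\Big(\big\|\big((Mx-j\one-\one_S)_{-K},\,Mz^j\big)\big\|\Big),\\
Q_K(w)&=-\kappa\sum_j\sum_{S\ni K}(u-\bar u_j)\,\psi\Big(\big\|\big(u-\bar u_j,\,z^j-v_S\big)\big\|\Big),\\
F_K(w)&=2R(u)+\sum_j\Phi(\|z^j\|)+R(x_K)+P_K(w)+Q_K(w).
\end{align*}
Every sample of cluster $K$ has the loss $F_K$.

\emph{Regularity.} Call a summand \emph{live} at $w$ if its argument of $\psi$ is below $1/2$. A summand that is not live vanishes at $w$ together with its derivatives. The points $(j\one+\one_S)_{-K}$ in $P_K$ are distinct lattice points, since $0<m<M-1$. So at most one summand of $P_K$ is live at any point. The same holds for $Q_K$, since the $\bar u_j$ are at least $2$ apart and the $v_S$ are $\sqrt2$ apart.

Up to a translation and a choice of coordinates, the summands equal $-\kappa M^{-2}g(M\,\cdot)$ or $-\kappa g$, where $g(y)=y_1\psi(\|y\|)$. The value, gradient and Hessian of $g$ are bounded in norm independently of the dimension. The first two terms of $F_K$ are common to all clusters. Hence there is a universal $C_1$ such that each $F_K$ is $(L/2+C_1\kappa)$-smooth and bounded below, each $e_K$ is $C_1\kappa$-Lipschitz, and
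\begin{align}\label{reg}
\|e_K\|\le C_1\kappa,\qquad f(0)-\inf f\le C_1\kappa T .
\end{align}
For small $c_1$, the losses are $L$-smooth and $\Lambda\le C_1\kappa\le\Lambda_0$.

\emph{Trajectory.} We show by induction over the local steps that each step increases $u$ by $2\eta a$ and $x_K$ by $\eta a$, where $K$ is the active cluster, and leaves $x_{-K}$ unchanged. We also show that $z^j=0$ until cycle $m+1$ of round $j$, counting cycles from one.

Suppose this holds so far. Let cluster $K$ be active in round $j$, after the set $A$ of clusters has been used. Then $u\in[2j,2j+2]$ and $(Mx)_{-K}=(j\one+\one_A)_{-K}$. A summand of $P_K$ can therefore be live only if $|A|=m$, and it must be the one indexed by $(j,A)$. Denote this set $A$ by $S$.

While $\|z^j\|<1/(4M)$, the gradient of that summand is $-(\kappa/M)v_S$ in the block $z^j$ and zero elsewhere. So in cycle $m+1$ we have $z^j=\lambda v_S$, and each step adds $\eta|\Phi'(\lambda)|+\eta\kappa/M$ to $\lambda$. Throughout this cycle $\lambda\le e^{\gamma L/2}\gamma\kappa/M<1/(4M)$, and at its end $\lambda\ge\gamma\kappa/M\ge M^{-2}$. Each later step adds $\eta|\Phi'(\lambda)|$, which keeps $\lambda\le1$.

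No summand of $Q_K$ is live while $K$ is active. Indeed, a live summand must have index $j$ and requires $u>2j+1$, which happens only in the second half of the round. As $z^j$ is a multiple of $v_S$, its set must be $S$, and so $K\in S$. But the clusters of $S$ are active only in the first quarter. Thus only the linear part of $R$ acts on $u$ and $x$, and later blocks $z^{j'}$ stay at zero. This completes the induction.

\emph{Large gradients.} After cycle $m+1$, each step with $\lambda\le7/8$ either multiplies $\lambda$ by $1+\eta L/2$ or adds $\eta\kappa$ to it. Since $\lambda$ is nondecreasing and stays in $[M^{-2},1]$, the number of such steps is at most
\[
\frac{8\log M}{\eta L}+\frac1{\eta\kappa}\le\frac2{\eta\kappa}<\frac{EM}8 .
\]
So $\lambda\ge7/8$ throughout the second half of the round.

Consider $W_{jM+t}$ with $|t/M-3/4|\le1/16$. There are at least $M/10$ such $t$. At these points $|u-\bar u_j|\le1/8$ and $\|z^j-v_S\|\le1/8$. Hence $\partial_uQ_K=-\kappa$ for $K\in S$, and $\partial_uQ_K=0$ for $K\notin S$. It follows that $|\partial_uf|=2a+\kappa m/M\ge\kappa/5$, and so $\G\ge\kappa^2/250$.

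\emph{Rescaling.} Replace each $F_K$ by $r^2F_K(\cdot/r)$, with $r^2=500\epsilon/\kappa^2$. This preserves smoothness and $\Lambda$, and it multiplies iterates and gradients by $r$. Now $\G\ge2\epsilon$, so the rescaled problem is not in $\mathcal P$. By \eqref{reg}, $\|e_K\|^2\le500C_1^2\epsilon\le H$ for small $c'$. The only condition of $\mathcal P$ that can fail is thus the bound on the initial gap. Therefore $C_1\kappa Tr^2>\Delta$, that is, $T>\kappa\Delta/(500C_1\epsilon)$. \hfill$\square$

\section{Proofs of Propositions~\ref{size} and~\ref{starts}}
\begin{proof}[Proof of Proposition~\ref{size}]
\emph{Item 1.} The Cauchy--Schwarz inequality gives $\Lambda\le\delta$, and $\delta\le L$ was noted in the proof of Lemma~\ref{dim}. Consider the vectors $(\langle v,e_K(y)-e_K(x)\rangle)_K$ with $\|v\|\le1$ and $\|y-x\|\le r$. They have norm at most $\rho=\delta\sqrt M\,r$, and two of them are within distance $\delta\sqrt M(\|y-y'\|+r\|v-v'\|)$. Hence $\mathcal N(t)\le(1+4/t)^{2d}$, and \eqref{dudley} gives $\Lambda\lesssim\delta\sqrt{d/M}$.

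\emph{Item 2.} Let $U$ be the set of devices whose cluster has sign $\chi_K=1$. Then
\[
\frac1M\sum_K\chi_Ke_K=\frac2n\sum_k\Big(\one_U(k)-\frac{|U|}n\Big)\nabla f_k .
\]
Given the signs, $U$ is a uniformly random subset of its size. Now $\Lambda$ is at most the mean over the signs of the Lipschitz constant of this vector field. Apply Lemma~\ref{sym}, with $n$ in place of $M$, to $\Psi(a)=\sup_w\|\frac2n\sum_ka_k\nabla^2f_k(w)\|$.

\emph{Item 3.} The regularizer cancels in $e_K$, so we may take $g=0$. Then
\[
\nabla^2f_k(w)=\int A_k(w,\theta)\,d\varphi''(\theta),\qquad
A_k(w,\theta)=\frac1{|\mathcal D^{(k)}|}\sum_{\xi\in\mathcal D^{(k)}}\one\{\langle a_\xi,w\rangle-y_\xi>\theta\}\,a_\xi a_\xi^\top .
\]
By Sauer's lemma for halfspaces, the tuple $(A_k(w,\theta))_k$ takes at most $(|\mathcal D|+1)^{d+2}$ values. Let $B_k$ be the block-diagonal matrix whose blocks are the $k$-th entries of these tuples. Then $\|B_k\|\le1$ and $\sup_w\|\sum_k\chi_k\nabla^2f_k(w)\|\le L'\|\sum_k\chi_kB_k\|$.

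For symmetric matrices of size $d'$, we have $\E\|\sum_k\chi_kB_k\|\le(2\|\sum_kB_k^2\|\log(2d'))^{1/2}$ \cite[Theorem 4.1.1]{tropp}. Here $d'\le d(|\mathcal D|+1)^{d+2}$, so the claim follows from item 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{starts}]
If $\gamma LM\le1$, the quadratic in Step 1 above has squared gradient at least $\mu\Delta/2\ge L\Delta/(4T)$ at every iterate. Otherwise, let $P=\sqrt{\Delta/(3LT)}$ and $W_0=0$, and give every sample a loss with
\[
f'(x)=-a-L\big(P/4-\operatorname{dist}(x,P\mathbb Z)\big)_+ .
\]
For $a=0$, the iterates never pass $P/4$. For $a=P/(\gamma M)\le LP$, we have $W_M\ge P$. By continuity, some $a\in[0,LP]$ gives $W_M=P$. Periodicity then gives $W_{jM}=jP$, where $|f'|^2\ge L^2P^2/16=L\Delta/(48T)$.

Beyond $TP$, let $f'$ rise with slope $L$ until it reaches zero, and keep it at zero afterwards. This leaves the trajectory unchanged and gives $f(0)-\inf f\le3TLP^2=\Delta$.
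\end{proof}

\end{document}
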